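# A short proof and a correction of the guarantees for Byzantine-resilient federated Gaussian process regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we revisit the two theorems of Zhang, Yuan and Zhu on Byzantine-resilient federated Gaussian process regression (GPR). We replace their nine lemmas by two elementary lemmas and one Gaussian integral. The variance bounds follow in a sharper form, and the mean squared error comparison follows as stated. The prediction error bound is false in its stated generality, as we show by a counterexample. We prove it, in a sharper form, whenever the failure probability $\delta$ is at most five times the fraction $\alpha$ of Byzantine agents. For arbitrary $\delta$, we prove the same formula with $\min\{\delta,5\alpha\}$ under the logarithm, and the counterexample shows that a correction of this order is necessary.

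## 1 Introduction

In federated GPR, a cloud combines the agents' predictions of a latent function, weighting each by the inverse of its reported variance. A Byzantine agent can therefore forge both its prediction and its weight. Zhang, Yuan and Zhu (2025), hereafter [ZYZ], defend against this by discarding extreme means and extreme variances. Their Theorem 1 bounds the error and the variance of the cloud's prediction, and their Theorem 2 treats the agents' final predictions. The main difficulty is that both the surviving agents and their weights can depend on the measurement noise.

*Literature review.* The algorithm originates in Zhang, Yuan and Zhu (2022). It combines the nearest-neighbor GPR of Yuan and Zhu (2024) with the product of experts of Hinton (2002). We know of no analysis of it other than that conference paper and [ZYZ].

Analyses of unweighted trimming fall into two classes. The first uses the fact that surviving values lie in the range of the benign values (Dolev et al., 1986; Yin et al., 2018). With Gaussian noise, this requires a union bound over the agents. The second compares ordered values one by one. Lemma 2 of Xie, Koyejo and Gupta (2018) interlaces the surviving and benign order statistics. Section 4.2 of Sharma, Parewa and Kumar (2027) uses interlacing to bound the sum of surviving deviations by the benign positive and negative parts. Our Lemma 1 is a version of that comparison, and we do not claim its idea.

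We also borrow the device of bounding a quantity by a threshold plus a sum of excesses over the threshold. It is used for maxima by Lai and Robbins (1976) and for tail averages by Rockafellar and Uryasev (2000). Our counterexample hides a forged value inside the benign spread, as in Baruch, Baruch and Goldberg (2019), and forges its weight as well.

*Contributions and distinctions.* We bound the cloud's error through the total excess of the benign noises over a fixed threshold. This total is a sum of independent variables which the attacker cannot influence, so Markov's inequality finishes the proof. No result of [ZYZ] is used. The table compares the conclusions.

| Statement in [ZYZ] | Result here |
|---|---|
| Variance bounds (Theorem 1, Part II; Theorem 2, Part III) | Proved in full, with the trimming factors removed |
| Mean squared error comparison (Theorem 2, Part II) | Proved in full; its strict-improvement case never occurs |
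| Error bound (Part I of both theorems) | False as stated; sharpened for $\delta\le5\alpha$; corrected for all $\delta$ |

*Notations and notions.* We write $x_+\triangleq\max\{x,0\}$, and $\|\eta\|_\infty$ is the supremum norm. The symbol $o_P(1)$ denotes a term tending to zero in probability. The time instant and the test input $\boldsymbol z_*$ are arbitrary but fixed, and are omitted from the notation. Numbered references to [ZYZ] follow the arXiv version.

## 2 Preliminary

We only need GPR with one observation (Rasmussen and Williams, 2006). Consider a zero-mean prior with kernel $\kappa(\|\boldsymbol z-\boldsymbol z'\|)$, where $\kappa(0)=\sigma_f^2$. Suppose $y$ is observed with noise variance $\sigma_e^2$ at distance $r$ from $\boldsymbol z_*$. The predictive mean and variance at $\boldsymbol z_*$ are then

$$
\frac{\kappa(r)}{\sigma_f^2+\sigma_e^2}\,y
\qquad\text{and}\qquad
\sigma_f^2-\frac{\kappa(r)^2}{\sigma_f^2+\sigma_e^2}. \tag{1}
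$$

## 3 Problem formulation

### 3.1 Network model

The agents $\mathcal V\triangleq\{1,\dots,n\}$ sample a function $\eta$ on a compact set $\boldsymbol{\mathcal Z}\subset\mathbb R^{n_z}$. Measurements carry independent centered Gaussian noises, with variance $\sigma_j^2>0$ at agent $j$.

Let $\boldsymbol z_j$ be an input of agent $j$ nearest to $\boldsymbol z_*$, and let $r_j\triangleq\|\boldsymbol z_j-\boldsymbol z_*\|$. The corresponding output is

$$
y_j=\eta(\boldsymbol z_j)+\sigma_jg_j,
$$

where the $g_j$ are independent standard Gaussian variables. The dispersion $d_j$ is the largest distance from a point of $\boldsymbol{\mathcal Z}$ to the input set of agent $j$. Thus $r_j\le d_j\le d\triangleq\max_{i\in\mathcal V}d_i$.

As in the proofs of [ZYZ], the inputs and $\eta$ are held fixed, and probabilities refer to the noise.

### 3.2 Attack model

An unknown set $\mathcal B$ of $\alpha n$ agents is Byzantine, and $\mathcal H\triangleq\mathcal V\setminus\mathcal B$ is benign. Byzantine agents may report any real numbers, chosen with knowledge of all measurements.

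### 3.3 Objective

We seek bounds, valid under every attack, on the predictive variances and on the errors in predicting $\eta_*\triangleq\eta(\boldsymbol z_*)$.

## 4 Byzantine-resilient federated GPR

### 4.1 Algorithm statement

We recall the three modules of [ZYZ].

*Agent-based local GPR.* Each agent $j$ reports a mean $\mu_j$ and a variance $v_j$. A benign agent computes them by (1):

$$
\mu_j=a_jy_j,\qquad v_j=\sigma_f^2-a_j\kappa(r_j),\qquad a_j\triangleq\frac{\kappa(r_j)}{\sigma_f^2+\sigma_j^2}. \tag{2}
$$

*Cloud-based aggregated GPR.* Let $\beta n$ be an integer. Removing the agents with the $\beta n$ largest and the $\beta n$ smallest means leaves a set $\mathcal I^\mu$. Doing the same for the variances leaves $\mathcal I^\sigma$. Ties are broken arbitrarily. The set $\mathcal I\triangleq\mathcal I^\mu\cap\mathcal I^\sigma$ has at least $(1-4\beta)n$ elements, and the cloud computes

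$$
\hat\mu\triangleq\sum_{i\in\mathcal I}w_i\mu_i,\qquad
w_i\triangleq\frac{v_i^{-1}}{\sum_{k\in\mathcal I}v_k^{-1}},\qquad
\hat v\triangleq\frac{|\mathcal I|}{\sum_{k\in\mathcal I}v_k^{-1}}. \tag{3}
$$

*Agent-based fused GPR.* A benign agent $i$ sets $(\tilde\mu_i,\tilde v_i)=(\hat\mu,\hat v)$ if a fusion condition is met, and $(\tilde\mu_i,\tilde v_i)=(\mu_i,v_i)$ otherwise. The two conditions of [ZYZ] are given in Section 4.2.

**Assumption 1.** The fractions satisfy $0<\alpha\le\beta<\frac14$.

Since $\alpha n$ is a positive integer, $\alpha\ge1/n$. The next lemma says that the survivors exceed any threshold by no more, in total, than the benign agents do.

**Lemma 1.** *Let Assumption 1 hold. Let $\mathcal K$ index the values left after the $\beta n$ largest and the $\beta n$ smallest of $x_1,\dots,x_n\in\mathbb R$ are removed. For every $c\in\mathbb R$ and either choice of sign,*

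$$
\sum_{i\in\mathcal K}(\pm x_i-c)_+\le\sum_{j\in\mathcal H}(\pm x_j-c)_+ .
$$

Section 5.1 contains the proof.

### 4.2 Performance guarantee

**Assumption 2.** The function $\kappa$ is positive and nonincreasing, with $\kappa(0)=\sigma_f^2$.

**Assumption 3.** The function $\eta$ is Lipschitz with constant $\ell_\eta$.

In [ZYZ], $\eta$ is also assumed to be drawn from the Gaussian process prior. Our results hold for each Lipschitz $\eta$, so they cover that case by conditioning on $\eta$.

Let $\sigma_{\min}$ and $\sigma_{\max}$ be the extreme values of $\sigma_j$ over $\mathcal H$, and define

$$
\underline a\triangleq\frac{\kappa(d)}{\sigma_f^2+\sigma_{\max}^2},\quad
\overline a\triangleq\frac{\sigma_f^2}{\sigma_f^2+\sigma_{\min}^2},\quad
\underline v\triangleq\frac{\sigma_f^2\sigma_{\min}^2}{\sigma_f^2+\sigma_{\max}^2},\quad
\overline v\triangleq\sigma_f^2-\underline a\,\kappa(d).
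$$

For $0<\delta<1$, let

$$
\sigma\triangleq\overline a\,\sigma_{\max},\qquad
u\triangleq\sqrt{2\ln(2/\delta)}>1,\qquad
R\triangleq\frac{\overline v}{(1-4\beta)\,\underline v}.
$$

The quantities $\Theta(d^{\max}(t))$ and $\Delta(d^{\max}(t))$ of [ZYZ] are exactly

$$
\Theta\triangleq(1-\underline a)\|\eta\|_\infty+\overline a\,\ell_\eta d+\sigma u,
\qquad
\Delta\triangleq2\alpha R\,\Theta .
$$

Theorem 1 of [ZYZ] asserts that $(1-2\beta)\underline v\le\hat v\le\overline v/(1-4\beta)$ and that, for every $\delta$,

$$
|\hat\mu-\eta_*|\le\Theta+\Delta \tag{4}
$$

with probability at least $1-\delta$. We prove the following.

**Theorem 1.** *Let Assumptions 1–3 hold.*

**Part I** (Cloud: mean). *Let $0<\delta<1$ and $\varepsilon\triangleq\frac1n+\frac{\delta}{4u^2}$. With probability at least $1-\delta^2/2$,*

$$
|\hat\mu-\eta_*|\le\Theta+\varepsilon R\,\sigma u. \tag{5}
$$

*In particular:*

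*(a) If $\varepsilon\le2\alpha$, which is the case whenever $\delta\le5\alpha$, then (4) holds with probability at least $1-\delta$.*

*(b) For every $\delta$, (4) holds with probability at least $1-\delta$ when $\Theta$ and $\Delta$ are evaluated at $\min\{\delta,5\alpha\}$ in place of $\delta$.*

**Part II** (Cloud: variance). *We have $\underline v\le\hat v\le\overline v$.*

Section 5.2 contains the proof. In case (a), the bound (5) improves on (4) in both the radius and the failure probability.

We turn to the fused predictions. The two fusion conditions of [ZYZ] are

$$
v_i>\hat v \tag{6}
$$

and

$$
\hat\theta\hat v-\check\theta_iv_i<-\Gamma. \tag{7}
$$

Here $\gamma_d$ is an upper bound on the dispersions, $\Gamma\triangleq\overline a\,\ell_\eta\gamma_d+\sigma u$, and

$$
\hat\theta\triangleq\frac{\sigma_f^2+\sigma_{\max}^2-\kappa(\gamma_d)}{(1-2\beta)\sigma_f^2\sigma_{\min}^2}\|\eta\|_\infty,
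\qquad
\check\theta_i\triangleq\frac{\sigma_i\kappa(d_i)}{\sigma_f^4+\sigma_f^2\sigma_i^2-\kappa(d_i)^2}.
$$

Theorem 2 of [ZYZ] asserts (4) for $\tilde\mu_i$ under condition (6), and the variance bounds for $\tilde v_i$ under either condition. Under condition (7), it also asserts that fusion strictly lowers the mean squared error where (7) is met and leaves it unchanged elsewhere.

**Theorem 2.** *Let Assumptions 1–3 hold, and let $i\in\mathcal H$ and $0<\delta<1$.*

**Part I** (Fusion: mean). *Under any fusion condition, $|\tilde\mu_i-\eta_*|\le\Theta+\varepsilon R\sigma u$ with probability at least $1-\delta$. Hence (a) and (b) also hold for $\tilde\mu_i$.*

**Part II** (Fusion: mean squared error). *Condition (7) is never met. Under this condition $\tilde\mu_i=\mu_i$, so the comparison asserted in [ZYZ] holds, always in its equality case.*

**Part III** (Fusion: variance). *Under any fusion condition, $\underline v\le\tilde v_i\le\overline v$.*

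Section 5.3 contains the proof. The last theorem shows that (a) cannot be extended to all $\delta$.

**Theorem 3.** *There are networks and attacks on $\boldsymbol{\mathcal Z}=[0,1]$, with the squared exponential kernel and $\alpha=\beta=1/n$, such that for every Lipschitz $\eta$, as $n\to\infty$,*

$$
\frac{|\hat\mu-\eta_*|}{\Theta+\Delta}=(1+o_P(1))\,\frac{\sqrt{\ln(1/\alpha)}}{9u} \tag{8}
$$

*uniformly in $\delta\in(0,1)$. Under condition (6), the same holds for $\tilde\mu_i$ at all benign agents but one.*

Section 5.4 contains the proof. For each fixed $\delta$, the probability of (4) therefore tends to zero. The networks do not depend on $\eta$, and sample paths of this kernel are almost surely smooth. By dominated convergence, the conclusion persists when $\eta$ is drawn from the prior.

At $\delta=5\alpha$, the ratio (8) tends to $1/(9\sqrt2)$. On these networks, the corrected bound (b) is thus attained up to a constant factor.

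**Remark 1** (The gap in the original proof). Lemma 4 of [ZYZ] bounds one agent's error by $\Theta$ with probability $1-\delta$. The proof of its Lemma 5 uses that bound for all agents simultaneously, with the same probability. On the event that all benign errors are at most $\Theta$, the first two inequalities in (9) below give $|\hat\mu-\eta_*|\le\Theta$, without $\Delta$. However, the probability of that event can tend to zero as $n$ grows.

## 5 Proofs

### 5.1 Proof of Lemma 1

Fix the sign and put $h_i\triangleq(\pm x_i-c)_+\ge0$. One of the two removed groups, say $\mathcal T$, indexes $\beta n$ largest values among the $h_i$. Since $|\mathcal B|\le\beta n$, we have $\sum_{\mathcal B}h_i\le\sum_{\mathcal T}h_i$. Therefore

$$
\sum_{\mathcal K}h_i\le\sum_{\mathcal V}h_i-\sum_{\mathcal T}h_i\le\sum_{\mathcal V}h_i-\sum_{\mathcal B}h_i=\sum_{\mathcal H}h_i. \qquad\blacksquare
$$

### 5.2 Proof of Theorem 1

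Lemma 2 bounds the benign reports, and Lemma 1 transfers these bounds to the survivors. We prove Part II first, because its argument also controls the weights.

**Lemma 2.** *For $j\in\mathcal H$, we have $\underline v\le v_j\le\overline v$ and*

$$
\pm(\mu_j-\eta_*)-\Theta\le\sigma(\pm g_j-u)_+.
$$

*Proof.* Substituting $\kappa(d)\le\kappa(r_j)\le\sigma_f^2$ into (2) gives $\underline a\le a_j\le\overline a<1$ and

$$
\underline v\le\frac{\sigma_f^2\sigma_j^2}{\sigma_f^2+\sigma_j^2}\le v_j\le\overline v.
$$

Next,

$$
\mu_j-\eta_*=(a_j-1)\eta_*+a_j\big(\eta(\boldsymbol z_j)-\eta_*\big)+a_j\sigma_jg_j .
$$

The first two terms together have absolute value at most $\Theta-\sigma u$. Since $0<a_j\sigma_j\le\sigma$, the third satisfies $\pm a_j\sigma_jg_j\le\sigma\max\{\pm g_j,u\}=\sigma u+\sigma(\pm g_j-u)_+$. $\blacksquare$

**Part II.** Apply Lemma 1 to the sums of $(v_i-\overline v)_+$ and of $(\underline v-v_i)_+$. Both benign sums vanish by Lemma 2, so $v_i\in[\underline v,\overline v]$ for every $i\in\mathcal I$. Their harmonic mean $\hat v$ lies in the same interval.

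**Part I.** The weights sum to one, and the preceding argument gives $0<w_i\le\overline v/(|\mathcal I|\underline v)\le R/n$. Define $S_\pm\triangleq\sum_{j\in\mathcal H}(\pm g_j-u)_+$. By Lemmas 1 and 2, under every attack,

$$
\begin{aligned}
\pm(\hat\mu-\eta_*)-\Theta
&=\sum_{i\in\mathcal I}w_i\big(\pm(\mu_i-\eta_*)-\Theta\big)\\
&\le\frac Rn\sum_{i\in\mathcal I^\mu}\big(\pm(\mu_i-\eta_*)-\Theta\big)_+\\
&\le\frac Rn\sum_{j\in\mathcal H}\big(\pm(\mu_j-\eta_*)-\Theta\big)_+
\le\frac{R\sigma}{n}S_\pm .
\end{aligned}\tag{9}
$$

For a standard Gaussian variable $g$, completing the square gives

$$
\mathbb E\big[e^{u(g-u)}\mathbf 1_{\{g>u\}}\big]
=e^{-u^2/2}\int_u^\infty\frac{e^{-(x-u)^2/2}}{\sqrt{2\pi}}\,dx=\frac\delta4. \tag{10}
$$

Thus $\mathbb E\,e^{u(g-u)_+}\le1+\delta/4$, and independence yields $\mathbb E\,e^{uS_\pm}\le e^{n\delta/4}$. By Markov's inequality,

$$
\mathbb P(S_\pm>n\varepsilon u)\le e^{n\delta/4-n\varepsilon u^2}=e^{-u^2}=\delta^2/4 .
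$$

Using both signs in (9) proves (5).

For (a), note that $\sigma u\le\Theta$, so (5) implies (4) when $\varepsilon\le2\alpha$. Since $1/n\le\alpha$ and $4u^2>8\ln2>5$, we have $\varepsilon\le\alpha+\delta/5$. This is at most $2\alpha$ when $\delta\le5\alpha$. For (b), apply (a) at $\min\{\delta,5\alpha\}$. $\blacksquare$

### 5.3 Proof of Theorem 2

**Part I.** By (10), $\mathbb P(|g_i|>u)\le\delta/2$. When $|g_i|\le u$, Lemma 2 gives $|\mu_i-\eta_*|\le\Theta$. This inequality and (5) hold together with probability at least $1-\delta/2-\delta^2/2\ge1-\delta$. On that event, both possible values of $\tilde\mu_i$ satisfy the bound. Statements (a) and (b) follow as before.

**Part II.** Substituting $\kappa(r_i)\ge\kappa(d_i)$ into (2) gives

$$
\check\theta_iv_i\le\frac{\sigma_i\kappa(d_i)}{\sigma_f^2+\sigma_i^2}\le\sigma<\sigma u\le\Gamma .
$$

Since $\hat\theta\hat v\ge0$, condition (7) cannot hold.

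**Part III.** Both $v_i$ and $\hat v$ lie in $[\underline v,\overline v]$. $\blacksquare$

### 5.4 Proof of Theorem 3

We use the weak law of large numbers and one classical fact: the maximum of $N$ independent standard Gaussian variables is $(1+o_P(1))\sqrt{2\ln N}$ (Leadbetter, Lindgren and Rootzén, 1983, Section 1.5).

*The network.* Let $n\ge5$, $s\triangleq1/n$, $\kappa(r)=e^{-r^2/2}$ and $\boldsymbol z_*=0$. Every agent has sampled the grid $\{0,s^2,2s^2,\dots,1\}$, so $r_j=0$ and $d\le s^2$. Agent $1$ has noise variance $s^2/n$, and all others have noise variance $s^2$. Only agent $n$ is Byzantine. Write $\mathcal A\triangleq\{2,\dots,n-1\}$.

By (2), the truthful report of an agent $j\ge2$ is $(m+\tau g_j,\ v)$, where

$$
m\triangleq\frac{\eta_*}{1+s^2},\qquad
\tau\triangleq\frac{s}{1+s^2},\qquad
v\triangleq\frac{s^2}{1+s^2}.
$$

Agent $n$ instead reports

$$
\mu_n=m+\tau g_n+\tau\sqrt{\ln n},\qquad v_n=2v/n .
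$$

This attack uses no other agent's measurements.

*The error.* Since $v_1=s^2/(n+s^2)<v_n<v$, trimming the variances removes agent $1$ and one member of $\mathcal A$. With probability tending to one,

$$
\min_{j\in\mathcal A}g_j<g_n+\sqrt{\ln n}<\max_{j\in\mathcal A}g_j,
$$

so agent $n$ also survives the trimming of the means. On this event $\mathcal I=\{n\}\cup\mathcal J$, where $\mathcal J$ is $\mathcal A$ with at most three members removed. Whichever members these are,

$$
\frac1n\Big|\sum_{j\in\mathcal J}g_j\Big|
\le\frac1n\Big|\sum_{j\in\mathcal A}g_j\Big|+\frac3n\max_{j\in\mathcal A}|g_j|=o_P(1).
$$

Hence (3) gives

$$
\frac{\hat\mu-m}{\tau}
=\frac{\frac n2\big(g_n+\sqrt{\ln n}\big)+\sum_{j\in\mathcal J}g_j}{\frac n2+|\mathcal J|}
=\Big(\frac13+o_P(1)\Big)\sqrt{\ln n}.
$$

Since $\tau/s\to1$ and $|m-\eta_*|\le s^2\|\eta\|_\infty$, we obtain

$$
|\hat\mu-\eta_*|=\Big(\frac13+o_P(1)\Big)s\sqrt{\ln n}. \tag{11}
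$$

On the same event $\hat v<v$, so every agent in $\mathcal A$ adopts $\hat\mu$ under condition (6).

*The asserted bound.* We have $1-\underline a=O(s^2)$, $d\le s^2$ and $\sigma/s\to1$. As $u>1$, it follows that $\Theta=(1+o(1))su$ uniformly in $\delta$. Moreover,

$$
2\alpha R=\frac{2}{n-4}\cdot\frac{1+s^2-e^{-d^2}}{s^2/n}\longrightarrow2,
$$

because $d^2\le s^4$. Thus $\Theta+\Delta=(3+o(1))su$. Dividing (11) by this proves (8). $\blacksquare$

## 6 Numerical comparison

The counterexample needs very large networks and does not conflict with the robustness observed in the experiments of [ZYZ]. The table evaluates Theorem 1 for three settings used there. Its last column bounds the ratio of the extra term in (5) to $\Delta$.

| $n$ | $\alpha$ | $\varepsilon\le2\alpha$ holds for | $\varepsilon/(2\alpha)$ at $\delta=0.05$ |
|---|---|---|---|
| 40 | 2.5% | $\delta\le0.34$ | 0.54 |
| 40 | 15% | all $\delta\in(0,1)$ | 0.09 |
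| 100 | 5% | $\delta\le0.72$ | 0.12 |

## 7 Conclusion

One comparison of excesses gives both the variance and the error guarantees for Byzantine-resilient federated GPR. The error bound of [ZYZ] holds in a stronger form when $\varepsilon\le2\alpha$. It fails in general, and holds for all parameters after a logarithmic correction whose order is necessary. We have not determined exactly which parameters with $\varepsilon>2\alpha$ admit the uncorrected bound.

## References

Baruch, G., Baruch, M. and Goldberg, Y. (2019). A little is enough: Circumventing defenses for distributed learning. *Advances in Neural Information Processing Systems* 32.

Dolev, D., Lynch, N. A., Pinter, S. S., Stark, E. W. and Weihl, W. E. (1986). Reaching approximate agreement in the presence of faults. *Journal of the ACM* 33, 499–516.

Hinton, G. E. (2002). Training products of experts by minimizing contrastive divergence. *Neural Computation* 14, 1771–1800.

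Lai, T. L. and Robbins, H. (1976). Maximally dependent random variables. *Proceedings of the National Academy of Sciences* 73, 286–288.

Leadbetter, M. R., Lindgren, G. and Rootzén, H. (1983). *Extremes and Related Properties of Random Sequences and Processes*. Springer.

Rasmussen, C. E. and Williams, C. K. I. (2006). *Gaussian Processes for Machine Learning*. MIT Press.

Rockafellar, R. T. and Uryasev, S. (2000). Optimization of conditional value-at-risk. *Journal of Risk* 2, 21–41.

Sharma, A., Parewa, K. and Kumar, S. (2027). Mechanized verification of Byzantine-resilient gradient aggregation in federated learning. arXiv:2612.46395.

Xie, C., Koyejo, O. and Gupta, I. (2018). Phocas: Dimensional Byzantine-resilient stochastic gradient descent. arXiv:1805.09682.

Yin, D., Chen, Y., Ramchandran, K. and Bartlett, P. (2018). Byzantine-robust distributed learning: Towards optimal statistical rates. arXiv:1803.01498.

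Yuan, Z. and Zhu, M. (2024). Lightweight distributed Gaussian process regression for online machine learning. *IEEE Transactions on Automatic Control* 69, 3928–3943.

Zhang, X., Yuan, Z. and Zhu, M. (2022). Byzantine-tolerant federated Gaussian process regression for streaming data. *Advances in Neural Information Processing Systems* 35.

[ZYZ] Zhang, X., Yuan, Z. and Zhu, M. (2025). Byzantine-resilient federated online learning for Gaussian process regression. arXiv:2507.14021.
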